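# Whether a Sensor Schedule Preserves Learnability Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sensor-identification in the limit from randomly drawn data, and ask whether one can check that a given sensor preserves learnability. We show that one cannot, even with three letters, the three tests "is it $a$?", "is it $b$?" and "is it $c$?", and schedules given by finitely many forbidden patterns. For any fixed set of yes/no tests, the question is undecidable if the tests are both sufficient and redundant, and trivial otherwise. A sensor that does preserve learnability may still need doubly exponentially many observations to separate two probabilistic automata with few states and disjoint languages.

**Keywords:** identification in the limit, sensor models, coarse data, undecidability

## 1. Motivation

In the paradigm of Fu et al. (2014), a learner sees each word through a sensor. Each configuration of the sensor partitions the alphabet, and a regular language says which sequences of configurations, or *schedules*, are permitted. Think of a camera that watches one of three doors at a time and has rules about how it may turn. We ask the question that the camera's designer faces: *do these rules leave everything learnable that was learnable with perfect perception?*

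The question is best posed for random data. Let the letters be $a,b,c$, and let the sensor switch freely between "is it $a$?" and "is it $b$?". The languages $\{a,b\}$ and $\{a,b,c\}$ produce the same set of observations, yet they are not observation-equivalent. Both are zero-reversible, and so learnable by state merging (Angluin, 1982). The transfer result of Fu et al. (2014, Theorem 8) therefore does not hold as stated. Frequencies supply what is missing, since $\Pr(c)=1-\Pr(a)-\Pr(b)$.

We first show that, with random data, every identifiable class stays identifiable exactly when the sensor satisfies a rank condition at every word length (Theorem 3). Our main result is that this condition is undecidable, already for the three-door camera, and we determine exactly which sets of yes/no tests make it so (Theorem 11). For regular schedules, undecidability persists when the class to be learned consists of two fixed languages (Theorem 13). When the condition holds, the worst-case amount of data is doubly exponential in the word length (Theorem 14).

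The closest work on learning is that of Fotakis et al. (2021). They transfer statistical query algorithms to labels observed through random partitions of a finite set, assuming that the partitions preserve information. Theorem 3 is an analogue for identification in the limit, built from standard parts. The later theorems concern whether such an assumption can be checked for a sensor on words, and how weakly it can hold. Related undecidable problems include positivity of matrix product operators at all lengths (Kliesch et al., 2014) and algebraic dependence in free associative algebras (Umirbaev, 1993). Their inputs are arbitrary matrices or polynomials. Here the linear algebra is fixed to three vectors in a plane, and only the forbidden patterns vary. Very ill-conditioned 0/1 matrices are known (Alon and Vũ, 1997); Theorem 14 obtains such behavior from one fixed sensor acting on automata with few states.

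Our strategy is to let each schedule express one step of a computation as a linear constraint, an idea familiar from history states (Kitaev et al., 2002). The rank condition then becomes termination of a length-preserving rewriting system. Termination of such systems is undecidable (Caron, 1991), even for rules of length two (Sakai and Wang, 2008). We need non-overlapping rules that flip a single bit, so we prove that version, adapting the usual machine simulations.

## 2. Main results

The empty word is $\lambda$, and $L^{=n}$ is the set of words of length $n$ in $L$. Following Fu et al. (2014), a sensor is a tuple $\langle\Theta,\Sigma,(\sim_\theta)_{\theta\in\Theta},L_\Theta\rangle$. Here $\Theta$ and $\Sigma$ are finite, each $\sim_\theta$ is an equivalence relation on $\Sigma$, and $L_\Theta\subseteq\Theta^*$ is a regular set of schedules. We assume $|\Sigma|\ge2$. For $u\in\Theta^n$ and $v\in\Sigma^n$, let
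$$[v]_u=\{v'\in\Sigma^n\mid v'_i\sim_{u_i}v_i\text{ for all }i\}.$$

**Definition 1 (Spanning sensor)** *A* reading *is a set $[v]_u$ with $u\in L_\Theta$. A sensor is* spanning *if, for every $n$, the indicator functions of the readings in $\Sigma^n$ span $\mathbb R^{\Sigma^n}$. It is* separating *if it has schedules of every length and any two distinct words of equal length have different readings under some schedule.*

For a separating sensor, the observation-equivalence of Fu et al. is equality of languages. Their success criterion then agrees with the following one.

**Definition 2 (Almost sure sensor-identification)** *Suppose the sensor has schedules of every length.*

- *Let $\mu$ be a distribution with support $L\neq\emptyset$, and for each $n$ let $\nu_n$ be a distribution with support $L_\Theta^{=n}$. A* random presentation *of $L$ is an infinite sequence of independent pairs $(u,[v]_u)$, each obtained by drawing $v$ from $\mu$ and then $u$ from $\nu_{|v|}$.*
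- *A class $\mathcal L$ is* almost surely sensor-identifiable *if there is an algorithm which, for every $L\in\mathcal L$ and all such $\mu$ and $\nu_n$, converges with probability 1 to a grammar for $L$.*

**Theorem 3** *For a sensor with schedules of every length, the following are equivalent.*

1. *The sensor is spanning.*
2. *Every class of nonempty languages that is identifiable in the limit from positive data is almost surely sensor-identifiable.*
3. *Every class of two nonempty finite languages is almost surely sensor-identifiable.*

**Proof.** Clearly (2) implies (3). If (1) fails, some nonzero $f\in\mathbb R^{\Sigma^n}$ sums to zero on every reading. The readings of one schedule partition $\Sigma^n$, so the positive and negative parts of $f$ have equal mass. After normalization, they are distributions with disjoint supports whose random presentations have the same law. Thus (3) fails.

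Assume (1). We first compute from the first $t$ data a finite set $S_t$ such that, almost surely,
$$S_t\subseteq L\text{ for all large }t,\quad\text{and each }v\in L\text{ is in }S_t\text{ for all large }t.\tag{A}$$
Enumerate the pairs $(u_j,B_j)$, $j\geq1$, consisting of a schedule and one of its readings. For each word $v$, compute a finite rational expansion $\mathbf 1_{\{v\}}=\sum_jc_{v,j}\mathbf 1_{B_j}$ using readings of length $|v|$. If $u_j$ has occurred $N\geq 1$ times, let $\hat p_j$ be the fraction of those data with reading $B_j$, and let $\varepsilon_j=j/\lfloor N^{1/4}\rfloor$. Put $v$ in $S_t$ if $|v|\le t$, all the estimates it needs are defined, and
$$\sum_jc_{v,j}\hat p_j>\sum_j|c_{v,j}|\varepsilon_j.$$

Schedules whose length has probability zero almost surely never occur, and all others occur infinitely often. For the latter, let $p_j=\mu(B_j)/\mu(\Sigma^{|u_j|})$. By Hoeffding's inequality, the probability that $|\hat p_j-p_j|>\varepsilon_j$ after $N$ occurrences is at most $2\exp(-2j^2\sqrt N)$. This is summable over $(j,N)$. By Borel–Cantelli, from some time on all defined estimates are within their tolerances. Since $\sum_jc_{v,j}p_j=\mu(v)/\mu(\Sigma^{|v|})$ and each $\varepsilon_j$ tends to zero, (A) follows.

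Now let $\mathfrak A$ identify the class from positive data; as usual we may take $\mathfrak A$ to be total. Call a finite sequence $\sigma$ over $L$ *stable* if $\mathfrak A(\sigma\tau)=\mathfrak A(\sigma)$ for every finite sequence $\tau$ over $L$. A stable sequence exists, and on any stable sequence $\mathfrak A$ outputs a grammar for $L$ (Blum and Blum, 1975).

We search for one, as in Fulk (1990). Enumerate all finite sequences of words as $\sigma_1,\sigma_2,\dots$. At time $t$, find the least $i\le t$ such that $\sigma_i$ is over $S_t$ and $\mathfrak A(\sigma_i\tau)=\mathfrak A(\sigma_i)$ for every $\tau$ over $S_t$ of length at most $t$. Output $\mathfrak A(\sigma_i)$, or a default grammar if there is no such $i$. By (A), the first stable sequence eventually always passes this check, and each earlier sequence eventually always fails it. □

We next simplify the rank condition. Let $W\subset\mathbb R^\Sigma$ be the space of functions with sum zero, and let $W_\theta$ consist of those that are constant on each class of $\sim_\theta$.

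**Lemma 4** *A sensor is spanning if and only if, for every $n$,*
$$\sum_{u\in L_\Theta^{=n}}W_{u_1}\otimes\dots\otimes W_{u_n}=W^{\otimes n}.$$

**Proof.** The splitting $\mathbb R^\Sigma=\mathbb R\mathbf 1\oplus W$ gives an orthogonal decomposition $\mathbb R^{\Sigma^n}=\bigoplus_{S\subseteq\{1,\dots,n\}}W^{\otimes S}$, where constant factors are omitted. The readings of $u$ span
$$\bigotimes_i(\mathbb R\mathbf 1\oplus W_{u_i})=\bigoplus_S\bigotimes_{i\in S}W_{u_i}.$$
So the sensor is spanning exactly when every summand $W^{\otimes S}$ is spanned. The case $S=\{1,\dots,n\}$ implies the others: apply a nonzero linear functional at each position outside $S$. □

A *test* is a configuration with exactly two classes. For a test $\theta$, the space $W_\theta$ is a line, spanned by the indicator of one class minus its mean. Call this vector $t_\theta$. Tests with different partitions have non-parallel vectors.

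Given any vectors $t_\theta$ in a space $E$, write $t_u=t_{u_1}\otimes\dots\otimes t_{u_n}$. A language $R$ *fills* $E$ if $\{t_u\mid u\in R^{=n}\}$ spans $E^{\otimes n}$ for every $n\geq0$. Rescaling the vectors does not affect this. By Lemma 4, a sensor made of tests is spanning exactly when $L_\Theta$ fills $W$.

For the three-door camera, $W$ is a plane and any two of the three vectors form a basis. The rule "never watch the same door twice running" gives a spanning sensor, because by induction the schedules of length $n$ ending in $\theta$ span $W^{\otimes(n-1)}\otimes t_\theta$. The rule "never change doors" gives a separating sensor that is not spanning, because it has only three schedules of length two.

**Lemma 5** *Let $\Theta$ be the disjoint union of sets of tests $I$ and $J$. Let $Z=\operatorname{span}\{t_\theta\mid\theta\in I\}$ and $R\subseteq J^*$. Then $R(IR)^*$ fills $W$ if and only if $R$ fills $W/Z$.*

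**Proof.** Projection to $(W/Z)^{\otimes n}$ kills every $t_u$ in which a test from $I$ occurs. This proves the forward direction.

Conversely, fix $n$ and let $U$ be spanned by the $t_u$ with $u\in R(IR)^*$ of length $n$. Let $V_k$ be spanned by the pure tensors with at least $k$ factors in $Z$. Then $V_k$ is spanned by tensors
$$y_0\otimes t_{\theta_1}\otimes y_1\otimes\dots\otimes t_{\theta_k}\otimes y_k,\qquad\theta_i\in I,\quad y_i\in W^{\otimes n_i}.$$
Since $R$ fills $W/Z$, each $y_i$ is a linear combination of tensors $t_u$ with $u\in R$ and of pure tensors with a factor in $Z$. Expanding gives $V_k\subseteq U+V_{k+1}$. As $V_0=W^{\otimes n}$ and $V_{n+1}=0$, we get $U=W^{\otimes n}$. □

**Definition 6 (Flip system)** *A* flip system *is a finite set $P$ of binary words of a common length $K$, each with one marked position, its* pivot*, such that:*

- *each member of $P$ begins with $1$ and ends with $0$;*
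- *in every binary word, distinct occurrences of members of $P$ are disjoint.*

*A* step *$x\to y$ flips the pivot of one occurrence in $x$. A word is* immortal *if an infinite sequence of steps starts from it.*

**Lemma 7** *If $x\to y$ and $x\to^kz$, then either $y\to^{k-1}z$, or $y\to^kz'$ for some $z'$ with $z\to z'$. In particular, if $x\to y$, then $x$ is immortal if and only if $y$ is.*

**Proof.** Let $o$ be the occurrence used in $x\to y$. Along $x\to^kz$, it persists until it is used, and all earlier steps use occurrences disjoint from it. Those steps therefore commute with flipping its pivot. The two alternatives correspond to $o$ being used or not. There are finitely many words of each length, so a word is immortal exactly when it has arbitrarily long derivations. □

Now take three symbols $0,1,\star$ with the vectors
$$t_0=e_0,\qquad t_1=e_1,\qquad t_\star=e_0-e_1\qquad\text{in }\mathbb R^2.\tag{B}$$
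For binary words $x$, we write $e_x$ for the basis tensor $t_x$. For $p\in P$, let $p^\star$ be $p$ with its pivot replaced by $\star$. Let $R_P\subseteq\{0,1,\star\}^*$ consist of the words that avoid the following finitely many factors:

- the members of $P$;
- the words of length $2K+1$ whose middle symbol is a $\star$ lying in no occurrence of any $p^\star$.

**Lemma 8** *$R_P$ fills $\mathbb R^2$ if and only if $P$ has no immortal word.*

**Proof.** Suppose no word is immortal. Order $\{0,1\}^n$ linearly so that every step goes down. For each $x$, let $x^\star$ be $x$ with the pivots of all its occurrences replaced by $\star$. No member of $P$ survives in $x^\star$. Occurrences are disjoint, so each $\star$ lies in some $p^\star$. Hence $x^\star\in R_P$. The expansion of $t_{x^\star}$ consists of $\pm e_x$ and terms $\pm e_y$ with $y$ reachable from $x$ in one or more steps. By triangularity, these tensors form a basis.

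Suppose $x$ is immortal. Then so is $0^Kx1^K$; let $n$ be its length. Define a nonzero linear functional $g$ on $(\mathbb R^2)^{\otimes n}$ by
$$g(e_y)=\begin{cases}1&\text{if $y$ is immortal, begins with $0^K$ and ends with $1^K$,}\\0&\text{otherwise.}\end{cases}$$
We show that $g(t_u)=0$ for every $u\in R_P^{=n}$. This is clear if $u$ has a $1$ among its first $K$ symbols or a $0$ among its last $K$. Otherwise let $u'$ be $u$ with these two blocks replaced by $0^K$ and $1^K$. Only stars have changed, and $g(t_u)=\pm g(t_{u'})$.

If $u'$ contains a star, that star has at least $K$ symbols on each side. It therefore lies in an occurrence of some $p^\star$ in $u$. The occurrence contains no other star, so it is also present in $u'$. Pair the terms of $t_{u'}$ by flipping the bit at this position. Paired words have opposite signs and are related by a step, so they cancel under $g$ by Lemma 7.

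If $u'$ contains no star, then it contains no member of $P$. Indeed, an occurrence can neither begin in $0^K$ nor end in $1^K$, and the part in between is a factor of $u$. So $u'$ is not immortal, and again $g(t_{u'})=0$. □

All Turing machines below are deterministic and move the head at every transition. A machine *cycles* if some configuration, reachable or not, starts an infinite run that visits only finitely many squares.

**Lemma 9** *From a machine $N$ one can compute a flip system $P_N$ that has an immortal word if and only if $N$ cycles.*

**Proof.** We pass through two intermediate systems.

*Rules of length two.* Let $\Gamma=\Gamma^\triangleright\cup\Gamma^\triangleleft$ consist of two copies of the states and tape symbols of $N$. Suppose that $N$, in state $q$ and reading $a$, writes $b$ and enters state $r$. Introduce two rules, with left sides $q^\triangleright a^\triangleleft$ and $a^\triangleright q^\triangleleft$. Their common right side is $b^\triangleright r^\triangleright$ if $N$ moves right, and $r^\triangleleft b^\triangleleft$ if it moves left. These rules simulate $N$ on a finite piece of tape, so they have an infinite derivation if $N$ cycles.

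Conversely, take an infinite derivation. Cut each word into zones, with a cut in the middle of every factor in $\Gamma^\triangleleft\Gamma^\triangleright$. No rule creates a cut, so the cuts eventually stay fixed, and some zone is then rewritten infinitely often. A zone has at most one factor in $\Gamma^\triangleright\Gamma^\triangleleft$, and after a rewriting this factor contains the state just written. The successive rewritings in that zone are therefore successive transitions of $N$ on finitely many squares.

*One change at a time.* Introduce a new symbol $\rho$, called a *lock*, for each rule $\rho$. A *cell* is a set of locks and letters of $\Gamma$. It is *plain* if it is $\{x\}$ with $x\in\Gamma$. Replace each right-moving rule $\rho:xy\to x'y'$ by the following chain of pairs of cells, omitting repetitions when $x=x'$:
$$\{x\}\{y\}\to\{x\}\{y,\rho\}\to\{x,x'\}\{y,\rho\}\to\{x'\}\{y,\rho\}\to\{x'\}\{\rho\}\to\{x'\}\{\rho,y'\}\to\{x'\}\{y'\}.$$
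For a left-moving rule use the mirror image, which locks the left cell, changes the right cell, and then finishes the left cell.

Call every pair of a chain except the last *active*. An active pair determines its rule and its place in the chain, and its successor differs from it by one element. The left cell of an active pair is a nonempty subset of $\Gamma^\triangleright$ or contains a left-moving lock. The right cell is a nonempty subset of $\Gamma^\triangleleft$ or contains a right-moving lock. No cell in a chain has two locks, so active pairs cannot overlap.

The chains simulate the rules. Conversely, take an infinite derivation on words of cells. Call a cell *stray* if it is neither plain nor in an active pair. No step creates a stray cell, so eventually the set of stray positions is fixed. From then on, decode each active pair as the left side of its rule, each remaining plain cell as its letter, and each stray cell as an inert symbol.

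A step that does not finish a chain leaves the decoding unchanged. A step that finishes the chain of $\rho$ applies $\rho$ to the decoding. Indeed, any active pair it creates absorbs no stray cell, so that pair consists of plain cells, starts its chain, and decodes letter by letter. Infinitely many chains are finished, so the rules have an infinite derivation on some stretch without inert symbols.

*Bits.* Encode a cell with characteristic vector $b_1\dots b_m$ as $11\,0\,b_1\,0\,b_2\,0\cdots b_m\,0$. Let $P_N$ consist of the codes of the active pairs, each with its pivot at the bit that changes next. A cell code ends in $0$ and contains $11$ only at its start. Hence distinct occurrences of cell codes in a binary word are disjoint. Since active pairs cannot share a cell, $P_N$ is a flip system.

A step changes one cell code into another, and so neither creates nor destroys any other cell code. Thus $P_N$ acts as the cell system on each maximal run of cell codes and leaves the remaining bits alone. □

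Let $M$ range over machines started on a blank one-way infinite tape. We assume that they never move off its left end and that they stop only in a designated halting state, which has no transitions.

**Lemma 10** *From $M$ one can compute a machine $N$ that cycles if and only if $M$ halts.*

**Proof.** The machine $N$ sweeps right until it meets a marker $\dashv$, then left until it meets a marker $\vdash$, and repeats. It stops if it meets the wrong marker, and it never writes or erases markers. The other squares have two tracks.

Each pair of sweeps is a *simulation round* or a *reset round*. A simulation round performs one step of $M$ on the first track and ticks one unticked square of the second. The machine stops if there is no unticked square, if the first track is malformed, or if the head of $M$ would leave the segment. If the round sees the halting state of $M$, the next round is a reset. A reset writes the initial configuration of $M$ and erases all ticks. Every other round is a simulation round.

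If $M$ halts, then $N$ cycles on a long enough segment. Conversely, an infinite run on finitely many squares eventually consists of complete rounds between two fixed markers. The ticks force infinitely many resets. Between two complete resets, $N$ simulates $M$ from its initial configuration to its halting state. □

**Theorem 11 (Main result)** *Fix $\Sigma$ and a set $\Theta$ of tests with pairwise different partitions.*

1. *If the vectors $t_\theta$ do not span $W$, no choice of $L_\Theta$ gives a spanning sensor.*
2. *If they form a basis of $W$, the sensor is spanning if and only if $L_\Theta=\Theta^*$.*
3. *If they span $W$ and are dependent, the following problem is $\Pi^0_1$-complete, and so undecidable: given a finite set $F\subset\Theta^+$, is the sensor with $L_\Theta=\Theta^*\setminus\Theta^*F\Theta^*$ spanning? Hardness holds even for separating sensors.*

*In particular, it is undecidable whether a finite set of forbidden patterns for the three tests on a three-letter alphabet preserves learnability in the sense of Theorem 3. Over two letters, spanning is decidable for all sensors.*

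**Proof.** Parts (1) and (2) follow from Lemma 4; in (2), the tensors $t_u$ with $u\in\Theta^n$ form a basis of $W^{\otimes n}$. The problem in (3) is in $\Pi^0_1$, since each length requires one rank computation.

For hardness, choose a basis $\mathcal B\subset\Theta$ and a test $\star\notin\mathcal B$. No two test vectors are parallel, so $t_\star$ has nonzero coordinates on at least two members of $\mathcal B$. Name these $0$ and $1$. Let $I=\mathcal B\setminus\{0,1\}$, and let $Z$ be the span of its vectors. After rescaling, the images of $t_0,t_1,t_\star$ in the plane $W/Z$ are as in (B).

Given $M$, construct $N$ by Lemma 10 and $P=P_N$ by Lemma 9. Let $F$ consist of the forbidden factors of $R_P$ and the single tests outside $\mathcal B\cup\{\star\}$. Then $L_\Theta=R_P(IR_P)^*$. By Lemmas 4, 5, 8, 9 and 10,
$$\text{the sensor is spanning}\iff R_P\text{ fills }\mathbb R^2\iff P\text{ has no immortal word}\iff M\text{ does not halt}.$$
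Every schedule $\theta^n$ with $\theta\in\mathcal B$ is permitted, and the tests in $\mathcal B$ distinguish any two letters. So the sensor is separating in either case.

Over two letters, $W$ is a line. By Lemma 4, the sensor is spanning exactly when every length has a schedule whose configurations all distinguish the two letters. This is universality of a unary regular language. □

The obstruction can always be taken to be a stationary process. The theorem also has a purely algebraic form.

**Corollary 12** *Given a finite set $F$ of nonempty words over three symbols, each of the following questions is undecidable.*

1. *Is there a stationary ergodic hidden Markov process on $\{a,b,c\}$, other than uniform independent noise, whose observations have the same law as those of that noise under every schedule of the three tests avoiding $F$?*
2. *Do $a+c$ and $b+c$ satisfy a nonzero noncommutative polynomial in the monomial algebra $\mathbb Q\langle a,b,c\rangle/(F)$?*

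**Proof.** We show that, for the sets $F$ built in Theorem 11, each answer is yes exactly when the sensor is not spanning.

(1) A spanning sensor determines all finite-dimensional distributions. If the sensor is not spanning, the proof of Lemma 4 gives a nonzero $f\in W^{\otimes n}$ orthogonal to every reading. For small $\varepsilon>0$, concatenate independent blocks with law $3^{-n}+\varepsilon f$, starting at a uniformly random phase. This is a stationary ergodic hidden Markov process.

An incomplete block is uniform, because $f$ sums to zero in each coordinate. A complete block is observed through a factor of the schedule, which is itself a schedule. So all readings have the same probabilities as under noise. Yet the first $n$ letters have law $3^{-n}+\varepsilon f/n$.

(2) Identify $a,b,c$ with $0,1,\star$. Evaluate a homogeneous polynomial $\sum_xg(e_x)X_{x_1}\cdots X_{x_n}$ at $X_0=a+c$ and $X_1=b-c$. The coefficient of the monomial $u$ is $g(t_u)$. The algebra is graded, and the monomials avoiding $F$ form a basis of it. So a relation exists exactly when these words fail to fill $\mathbb R^2$. Finally, apply the automorphism $b\mapsto-b$. □

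Theorem 11 concerns all identifiable classes at once. With general regular schedules, a single small class is enough.

**Theorem 13** *Fix $\Sigma=\{a,b,c\}$ and its three tests. Given an automaton for a language $L_\Theta$ with schedules of every length, it is undecidable whether the class $\{\Sigma^*,\ \Sigma^*\setminus a^+\}$ is almost surely sensor-identifiable.*

**Proof.** We claim that the class is identifiable exactly when $\mathbf 1_{\{a^n\}}$ is a linear combination of reading indicators for some $n\ge1$. If it is, the estimator in Theorem 3 decides in the limit whether $a^n\in L$. If it is not, choose for each $n\ge1$ a function $f_n$ on $\Sigma^n$ that is orthogonal to all readings and has $f_n(a^n)=1$. Let $\mu$ have support $\Sigma^*\setminus a^+$. For small enough $\varepsilon_n>0$, the distribution $\mu+\sum_n\varepsilon_nf_n$ has support $\Sigma^*$ and produces data with the same law.

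Name the tests for $a,b,c$ by $0,1,\star$. Up to signs, their vectors are as in (B). By the decomposition in Lemma 4, the condition on $\mathbf 1_{\{a^n\}}$ is equivalent to
$$e_{0^n}\in\operatorname{span}\{t_u\mid u\in L_\Theta^{=n}\}.$$
Here the lower components again follow from the top one, by applying a functional that is nonzero on $e_0$.

Apply the construction of Lemma 9 to $M$ itself. Let $\xi$ be the infinite, ultimately periodic binary word that encodes the cell $\{q_0^\triangleright\}$ followed by cells $\{\mathrm{blank}^\triangleleft\}$, and let $\xi_n$ be its prefix of length $n$. Call a binary word *final* if it contains the code of a plain cell holding the halting state, and *accepting* if it can reach a final word. Some $\xi_n$ is accepting exactly when $M$ halts. No active pair contains such a cell, so steps preserve finality. By Lemma 7, if $x\to y$, then $x$ is accepting exactly when $y$ is.

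Let the regular language $R$ consist of $\lambda$, the binary words beginning with $0$, the final words, and the words $wp^\star w'$ with $p\in P_M$ and $w,w'$ binary. Let $n\geq1$. If $\xi_n$ is accepting, telescoping along a derivation puts $e_{\xi_n}$ in the span of $\{t_u\mid u\in R^{=n}\}$. If it is not, take the functional that is $1$ on the non-accepting words beginning with $1$, and $0$ on all other words. No step changes the first bit, so this functional kills that span. It does not kill $e_{\xi_n}$.

Finally, obtain $L_\Theta$ from $R$ by exchanging $0$ and $1$ at every position where $\xi$ has a $1$. This language is effectively regular. Exchanging $e_0$ and $e_1$ at the same positions sends $e_{\xi_n}$ to $e_{0^n}$, and sends the tensors of $R$ to those of $L_\Theta$ up to sign. So the class is identifiable exactly when $M$ halts. □

It remains to ask how much data a spanning sensor needs. We now let the learner choose the schedule for each new word, possibly depending on earlier data.

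**Theorem 14**

1. *For any fixed spanning sensor, $2^{2^{O(n)}}/\varepsilon^2$ observations suffice to estimate any distribution on $\Sigma^n$ within $\ell_1$-distance $\varepsilon$, with probability $2/3$. If $L_\Theta=\Theta^*$, then $2^{O(n)}/\varepsilon^2$ suffice.*
2. *There is a fixed spanning sensor made of tests with the following property. For every $n\ge1$, there are two probabilistic deterministic automata, with at most $6n+1$ states each and with disjoint supports in $\Sigma^n$, that cannot be told apart with probability $2/3$ from fewer than $2^{2^n}/3$ observations.*

**Proof.** (1) Let $m=|\Sigma|^n$, and choose $m$ readings whose indicators form a basis. By Cramer's rule, the inverse of their 0/1 matrix has entries of absolute value at most $m^m$. It is therefore enough to estimate each reading probability within $\varepsilon/m^{m+2}$, which takes $m^{O(m)}/\varepsilon^2$ observations. If $L_\Theta=\Theta^*$, the matrix can be chosen to be the $n$th Kronecker power of a fixed invertible matrix. Its inverse then has entries of size $2^{O(n)}$.

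(2) Let $D=\{0,1,2\}$ and $\Sigma=D\times\{1,2\}\times\{\pm1\}$. Define
$$\pi:\mathbb R^\Sigma\to\mathbb R^D,\qquad\pi(h)(d)=\sum_{j,s}s\,h(d,j,s).$$
Let $I$ consist of the tests for the sets $\{(d,j,+1),(d,j',-1)\}$. Their indicators span $\ker\pi$, which contains the constants. So, in the notation of Lemma 5, $\pi$ identifies $W/Z$ with $\mathbb R^D$. Every integer vector with entries between $-2$ and $2$ is the image of an indicator. We can therefore choose six more tests $0,1,2,\alpha,\beta,\kappa$ with respective images
$$e_0,\quad e_1,\quad e_2,\quad e_0-2e_2,\quad e_1-e_0,\quad e_2-e_1.$$

Let $C=\{0,1\}^*\cup\{0,1\}^*20^*1^*$. The words of $C^{=n}$ form a single path from $0^n$ to $1^n$, along which a binary counter is incremented one symbol at a time:
$$z01^k\to z21^k\to z201^{k-1}\to\dots\to z20^k\to z10^k.$$
Put
$$R=\{0,1\}^*\big(\alpha1^*\cup20^*\beta1^*\cup\kappa0^*\big)\ \cup\ 1^*\ \cup\ (D^*\setminus C),\qquad L_\Theta=R(IR)^*.$$
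The first part of $R$ contributes one tensor for each edge $x\to x'$ of the path. This tensor is $e_x-2e_{x'}$ if the edge introduces the symbol $2$, and $e_x-e_{x'}$ otherwise. The other parts contribute $e_{1^n}$ and the $e_x$ with $x\notin C$. By triangularity $R$ fills $\mathbb R^D$, so the sensor is spanning by Lemmas 4 and 5.

Let $\operatorname{val}(x)$ be the value of the binary numeral $x$. Define $g$ on $D^n$ to be zero outside $C$, and put
$$g(x)=2^{-\operatorname{val}(x)}\quad\text{for binary }x,\qquad g(z2y)=2^{-\operatorname{val}(z10^{|y|})}\quad\text{for }z2y\in C.$$
As a linear functional, $g$ kills every tensor contributed by $R^{=n}$ except $e_{1^n}$, where its value is $2^{1-2^n}$. Let $G=\sum_xg(x)\ge1$. Writing a word of $\Sigma^n$ as its three tracks $(x,j,s)$, define the distributions
$$\mu_\pm(x,j,s)=\frac{g(x)}{G\,4^n}\,(1\pm s_1\cdots s_n).$$
Their supports are disjoint.

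The conditional law of a suffix given its prefix depends on only three things: the length of the prefix, the product of its signs, and its phase. The three phases are that no $2$ has occurred, that the $2$ has been followed only by $0$s, and that it has been followed by some $1$. So each of $\mu_\pm$ is generated by a probabilistic deterministic automaton with at most $6n+1$ states.

For a reading $B=B_1\times\dots\times B_n$ of a schedule $u$,
$$\mu_+(B)-\mu_-(B)=\frac{2}{G\,4^n}\;g\big(\pi(\mathbf 1_{B_1})\otimes\dots\otimes\pi(\mathbf 1_{B_n})\big),$$
and $\pi(\mathbf 1_{B_i})=\pm\pi(t_{u_i})$. The difference therefore vanishes unless $u=1^n$. That schedule has $2^n$ readings, and its two observation laws are at total variation distance $2^{1-2^n-n}/G\le2^{-2^n}$. Coupling the observations one at a time, any strategy using $T$ of them produces records at distance at most $T\,2^{-2^n}$. Success with probability $2/3$ under both sources requires distance at least $1/3$. □

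A perfect sensor tells these two sources apart from a single word. The automata have few states, but some of their transition probabilities are doubly exponentially small.

These results bear on the design of robots that learn their environment before planning. A robot with a minimal sufficient set of tests preserves learnability only if it can switch among them freely. One spare test makes some switching restrictions harmless, but no algorithm can say which ones. We have not classified the sets of configurations with more than two outcomes.
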